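# Nonlinear Control Plans and the Minimum Variance in Gaussian Nonrecursive Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal relationships are given by a known linear structural equation model with Gaussian disturbances, we ask how far a stable control plan of one treatment variable can reduce the variance of a response if the plan need not be linear. We determine the infimum exactly over all measurable plans whose equilibrium is almost surely unique and locally exponentially stable under repeated substitution. Linear plans approach this value for every disturbance covariance if and only if paths of different lengths have proportional effects on the variables for control. Otherwise they can miss it by an arbitrarily large factor. In a family of five-variable models, an arbitrarily large gain over all stable linear plans is obtained by a plan that reaches equilibrium within eight steps from every initial state. When the descendants of the treatment form an acyclic graph and path effects do not cancel, a nearly optimal equilibrium can be reached from the observational state with probability close to one. We show that this cannot be strengthened to convergence for all states and all disturbances.

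## 1 INTRODUCTION

In a nonrecursive structural equation model, a treatment can respond to its own consequences. A policy maker can use this feedback to reduce the variation of a response, but feedback that is too strong destroys the steady state. The attainable variance is therefore limited by stability.

The effect of a control plan on the variance was studied for recursive models by Kuroki and Miyakawa (2003). Kuroki and Cai (2007) treated nonrecursive models and optimized the covariate coefficients of a linear plan for given feedback coefficients. Kuroki (2017) extended the evaluation to several treatments and to counterfactual queries, again for linear plans. Besserve and Schölkopf (2022) optimized differentiable interventions in cyclic models numerically. These studies do not say whether anything is lost by requiring linearity or smoothness.

In control theory, Witsenhausen (1968) showed that nonlinear strategies can outperform linear ones in a Gaussian problem. Mitter and Sahai (1999) obtained an unbounded ratio by quantization, and Grover et al. (2013) determined the optimum up to a constant factor. For static feedback with bounded inputs, Calafiore and El Ghaoui (2026) gave an example in which saturation outperforms every admissible linear law. These results involve a cost or a bound on the control. Our problem has neither: without the stable condition, linear plans would already make the variance arbitrarily small.

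This paper allows the plan to be any measurable function. Under the Gaussian assumptions of section 2, Theorem 1 gives the exact infimum of the variance over locally stable plans. Theorem 2 shows, under acyclicity and no-cancellation conditions on the descendants of the treatment, that nearly optimal equilibria can be reached from the observational state with high probability. Theorem 3 characterizes when linear plans suffice, and gives unbounded gaps in all other cases. Theorem 4 shows that requiring global convergence can itself cost an unbounded factor. Finally, we illustrate the results in a five-variable model.

Three ideas are borrowed. Signalling through the controlled system goes back to Witsenhausen (1968). Removing interference by modular arithmetic is due to Tomlinson (1971) and Harashima and Miyakawa (1972). Our lower bound is an entropy argument in the spirit of the nonlinear Bode inequalities of Zang and Iglesias (2003) and Martins and Dahleh (2008), which concern disturbance processes over time rather than a population of equilibria.

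## 2 PRELIMINARIES

### 2.1 LINEAR STRUCTURAL EQUATION MODEL

We use the partition of Kuroki and Cai (2007). Let $X$ be the treatment, $S$ the vector of its $n_s$ descendants other than itself, and $T$ the vector of its nondescendants. The equations for $S$ are

$$S=\mu+A_{ss}S+A_{sx}X+A_{st}T+\epsilon_s .$$

The variables for control are the first $m$ components $F$ of $S$ and a subvector $W$ of $T$. The response $Y$ is the first component of $F$.

Throughout, the observational model is linear, its path coefficient matrix is convergent (has spectral radius below one), and its disturbances are independent and normal with positive variances. We assume that $I-A_{ss}$ is invertible. Let $\gamma$ and $\xi$ be the first $m$ components of

$$(I-A_{ss})^{-1}A_{sx}\quad\text{and}\quad (I-A_{ss})^{-1}(\mu+A_{st}T+\epsilon_s),$$

respectively. Then every equilibrium, before or after an intervention on $X$, satisfies

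$$F=\xi+\gamma X. \tag{1}$$

The first component $\gamma_y$ of $\gamma$ is assumed to be nonzero. The positive definite matrix

$$\Sigma=\operatorname{cov}(\xi\mid W)=\operatorname{cov}(F-\gamma X\mid W)$$

is determined by $\gamma$ and the observational covariances.

We write $[w]_\eta=\eta\lfloor w/\eta+1/2\rfloor$ for rounding to a multiple of $\eta$, and $|\cdot|$ for the Euclidean norm.

### 2.2 STABLE CONDITION

A control plan replaces the equation of $X$ by $X=h(F,W,\epsilon_x^*)$. Here $h$ is a Borel function and $\epsilon_x^*$ is independent of the other disturbances. With $T$ and all disturbances held fixed, repeated substitution gives

$$S_t=\mu+A_{ss}S_{t-1}+A_{sx}X_{t-1}+A_{st}T+\epsilon_s,\qquad X_t=h(F_{t-1},W,\epsilon_x^*). \tag{2}$$

Write $V_t=(S_t,X_t)$. An equilibrium $V$ of (2) is *attracting* if there are $C$ and $\lambda<1$ such that $|V_t-V|\le C\lambda^t|V_0-V|$ for all $t$ and all $V_0$ near $V$.

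**DEFINITION (STABLE PLANS)**

A plan is

- *locally stable* if, with probability one, (2) has exactly one equilibrium and it is attracting;
- *globally stable* if it is locally stable and, for every value of the disturbances, all trajectories of (2) converge to a single equilibrium;
- *smoothly stable* if it is continuously differentiable in $F$ and, for every value of the disturbances, (2) has exactly one equilibrium and it is attracting. □

For $a\in\mathbb R^m$, let

$$A(a)=\begin{pmatrix}A_{ss}&A_{sx}\\(a',0)&0\end{pmatrix},\qquad K=\{a: A(a)\text{ is convergent}\}.$$

The set $K$ is open, and we assume that it is nonempty. For a linear plan $X=x+a'F+b'W+\epsilon_x^*$, all three definitions reduce to $a\in K$. This is the matrix condition of Bentler and Freeman (1983) adopted by Kuroki and Cai (2007).

For $l\ge2$, let $\gamma^{(l)}$ be the first $m$ components of $A_{ss}^{l-2}A_{sx}$. It is the effect of $X$ on $F$ transmitted through $l-1$ arrows. For small $z$, the Schur complement formula gives

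$$\det(I-zA(a))=\det(I-zA_{ss})\,p_a(z),\qquad p_a(z)=1-\sum_{l\ge2}a'\gamma^{(l)}z^l . \tag{3}$$

The coefficients of the left side are bounded on $K$, so each $a'\gamma^{(l)}$ is bounded on $K$. Likewise $\det(I-A(a))=\det(I-A_{ss})(1-a'\gamma)$. Hence $1-a'\gamma\neq0$ on $K$, and

$$R=\sup_{a\in K}|1-a'\gamma|$$

is positive and finite.

Let $\Lambda=\{l:\gamma^{(l)}\ne0\}$. The following conditions are used only where stated.

**(C1)** The subgraph on $S$ is acyclic. Cycles through $X$ are allowed.

**(C2)** $\gamma_J=\sum_{l\in J}\gamma^{(l)}$ is nonzero for every nonempty $J\subseteq\Lambda$.

Under (C1), $\Lambda$ is finite, $\gamma_\Lambda=\gamma$, $0\in K$, and for $t>n_s$,

$$F_{t-1}=\xi+\sum_{l\in\Lambda}\gamma^{(l)}X_{t-l}. \tag{4}$$

If the iteration starts at the observational equilibrium, (4) holds for all $t\ge1$, with $X_t=X_0$ for $t\le0$. Given (C1), condition (C2) holds for almost all path coefficients, because the $\gamma^{(l)}$ are homogeneous polynomials of different degrees in them.

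## 3 CONTROL PLAN

### 3.1 PROBLEM DESCRIPTION

We wish to bring the equilibrium value of $Y$ close to a target $y_0$. All moments of $Y$ below refer to this equilibrium under the plan.

In constructing plans, we may assume that $y_0=0$, that $\xi\sim N(0,\Sigma)$, and that $W$ is not used. Indeed, let $\bar\xi=E(\xi\mid W)$ and $\bar x=(y_0-\bar\xi_1)/\gamma_y$, and replace $(X,F,\xi)$ by

$$(X-\bar x,\;F-\bar\xi-\gamma\bar x,\;\xi-\bar\xi).$$

The shifts are affine in $W$ and constant in time. They preserve linearity, stability and equations (1) and (4), and they replace $Y$ by $Y-y_0$.

### 3.2 FORMULATION OF THE MINIMUM VARIANCE

Since no regularity of the plan is assumed, we need the following facts from real analysis.

**LEMMA 1 (Federer, 1969, 3.1.9; Rudin, 1987, 7.25; Fremlin, 2001, 263D)**

Let $G:\mathbb R^m\to\mathbb R^m$ and $D\subseteq\mathbb R^m$ be Borel.

(a) Suppose that $\limsup_{g\to f}|G(g)-G(f)|/|g-f|<\infty$ for every $f\in D$. Then $G$ is differentiable at almost every point of $D$, and it maps null subsets of $D$ to null sets.

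(b) If $G$ is injective on $D$ and differentiable at every point of $D$, then $\int_{G(D)}q=\int_D(q\circ G)\,|\det G'|$ for every Borel function $q\ge0$. □

**THEOREM 1**

Let

$$v^*=\frac{\gamma_y^2}{R^2\,\gamma'\Sigma^{-1}\gamma}.$$

Every locally stable plan has $\operatorname{var}(Y)\ge v^*$. Conversely, for every $y_0$ and $\varepsilon>0$, there is a locally stable, piecewise affine plan with $E(Y-y_0)^2<v^*+\varepsilon$. □

**PROOF: THE LOWER BOUND**

We prove a more general inequality, which is needed again in Theorem 4. Let $u\in\mathbb R^m$ have first component zero, and let $b=\gamma-u$. Suppose that

$$|1-a'\gamma|\le R_u|1-a'u|\quad\text{for all }a\in K.$$

Suppose also that either $u=0$, or the map $f\mapsto f-u\,h(f,W,\epsilon_x^*)$ is injective for all values of $(W,\epsilon_x^*)$. We claim that a locally stable plan then satisfies

$$\operatorname{var}(Y)\ge\frac{\gamma_y^2}{R_u^2\,b'\Sigma^{-1}b}. \tag{5}$$

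The theorem's bound is the case $u=0$, $R_u=R$.

It suffices to prove (5) conditionally on $(W,\epsilon_x^*)$, and we may assume that the conditional variance is finite. The plan is then a fixed function $\phi(f)$, and $\xi$ has a normal density $p$ with covariance $\Sigma$. Put

$$\Xi(f)=f-\gamma\phi(f),\qquad G(f)=f-u\phi(f).$$

By (1), equilibria correspond to solutions of $\Xi(F)=\xi$. Their number and their stability depend on the remaining disturbances only through $\xi$. Thus there is a Borel set $\Omega$ of full measure such that each $\xi\in\Omega$ has a unique equilibrium, which is attracting. The map $\Xi$ is a bijection from $D=\Xi^{-1}(\Omega)$ to $\Omega$.

The definition of attraction, with $t=1$, shows that $\Xi$ satisfies the hypothesis of Lemma 1(a) on $D$. After removing a null set from $\Omega$, we may therefore assume that $\phi$ is differentiable at every $f\in D$. At the corresponding equilibrium, the $t$-fold iterate of (2) has derivative $A(\nabla\phi(f))^t$, and the norm of this matrix is at most $C\lambda^t$. Hence $\nabla\phi(f)\in K$. Consequently, on $D$,

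$$|\det\Xi'|=|1-\nabla\phi'\gamma|\le R_u|1-\nabla\phi'u|=R_u|\det G'|. \tag{6}$$

Let $\zeta(x)$ denote the last $m-1$ components of $x-bx_1/\gamma_y$. The coordinate change $x\mapsto(x_1,\zeta(x))$ has Jacobian one, so

$$p(x)=p_0(\zeta(x))\,p_1(x_1\mid\zeta(x)),$$

where $p_0=1$ if $m=1$. Restricting $p$ to a line parallel to $b$ shows that $p_1$ is a normal density with variance $s_0^2=\gamma_y^2/(b'\Sigma^{-1}b)$.

Take any $s^2>\operatorname{var}(Y)$, and let $q_1$ be the normal density with mean $E(Y)$ and variance $s^2$. Then $q(x)=p_0(\zeta(x))q_1(x_1)$ is a probability density. At the equilibrium, $G(F)=\xi+bX$ has first component $Y$, and $\zeta(G(F))=\zeta(\xi)$. Applying Lemma 1(b) first to $\Xi$ and then to $G$, and using (6), we obtain

$$E\,\frac{q_1(Y)}{p_1(\xi_1\mid\zeta(\xi))}
=E\,\frac{q(G(F))}{p(\xi)}
=\int_D(q\circ G)|\det\Xi'|
\le R_u\int_{G(D)}q\le R_u .$$

Jensen's inequality now gives

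$$\log\frac{s_0}{s}+\frac12-\frac{\operatorname{var}(Y)}{2s^2}\le\log R_u .$$

Hence $s\ge s_0/R_u$. Letting $s^2$ decrease to $\operatorname{var}(Y)$ proves (5).

**PROOF: THE UPPER BOUND**

Choose $a\in K$, and put

$$r=1-a'\gamma,\qquad \ell=\frac{\Sigma^{-1}\gamma}{\gamma'\Sigma^{-1}\gamma},\qquad c=\ell-a-\frac r{\gamma_y}(1,0,\dots,0)'.$$

Then $c'\gamma=0$. The linear plan $X=(a+c)'F$ has the equilibrium response

$$\xi_1+\frac{\gamma_y(a+c)'\xi}{r}=\frac{\gamma_y\ell'\xi}{r}, \tag{7}$$

whose second moment is $v^*R^2/r^2$. This plan need not be stable. We replace it by the *staircase plan*

$$\phi(F)=a'F+[c'F]_\eta . \tag{8}$$

Equation (1) implies $c'F=c'\xi$, so (8) has the unique equilibrium

$$X=\psi(\xi)=\frac{a'\xi+[c'\xi]_\eta}{r},\qquad F=F^*(\xi)=\xi+\gamma\psi(\xi).$$

Unless $c'\xi\in\eta(\mathbb Z+\frac12)$, the plan is affine with gradient $a$ near $F^*(\xi)$. It is therefore locally stable. Its response differs from (7) by at most $|\gamma_y|\eta/(2|r|)$. Taking $|r|$ close to $R$ and $\eta$ small completes the proof. □

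### 3.3 REACHING THE EQUILIBRIUM

The equilibrium of (8) may have a very small basin of attraction. We next show that the plan can be modified to find this basin by itself, although it has no memory and no clock.

**THEOREM 2**

Assume (C1) and (C2). For every $y_0$ and $\varepsilon>0$, there is a locally stable plan with $E(Y-y_0)^2<v^*+\varepsilon$ and with the following property. With probability at least $1-\varepsilon$, iteration (2), started at the observational equilibrium, converges to the equilibrium of the plan. □

The idea is to store information in past values of the treatment. If the staircase plan diverges, the modified plan applies a large constant treatment, which reveals $\xi$. It then circulates a coded approximation of $\psi(\xi)$ with a counter, and applies that value when the counter expires.

**PROOF: PREPARATION**

Let $L=\max\Lambda$. If the elements of $\Lambda$ have greatest common divisor $j$, then (4) and the constant initial history make $X_t$ constant on blocks of $j$ consecutive times. Dividing the lags by $j$, we may assume that $j=1$. Choose $Q\ge1$ such that every integer at least $Q$ is a sum of elements of $\Lambda$, with repetition allowed, and let $n=Q+L$.

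Choose $a$ and $c$ as above so that (7) has second moment below $v^*+\varepsilon$. Multiplying both by a factor $s$ close to one, and recomputing $r$, preserves this bound for the left side of (7), as well as $a\in K$ and $c'\gamma=0$. A nonzero real polynomial without constant term is real at only finitely many points of the unit circle. Thus only finitely many $s$ give $p_{s(a+c)}$ a zero on that circle, and we may assume that $p_{a+c}$ has none.

If $a+c\in K$, the linear plan proves the theorem. Otherwise, by (3), $p_{a+c}(z_0)=0$ for some $0<|z_0|<1$.

Run the staircase plan from the observational equilibrium, and put $w_t=X_t-X_0$. For $t\ge1$,

$$w_t-\sum_l(a+c)'\gamma^{(l)}w_{t-l}=\Delta+e_t,\qquad \Delta=(a+c)'\xi-rX_0,\quad |e_t|\le\eta/2 .$$

If $w_t$ is bounded, multiplying by $z_0^t$ and summing gives $\sum_{t\ge1}(\Delta+e_t)z_0^t=0$. This implies

$$|\Delta|\le\frac{\eta}{1-|z_0|}. \tag{9}$$

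The variable $\Delta$ has a density, since $X_0$ contains a nonzero multiple of its own disturbance, which is independent of $(T,\epsilon_s)$. Fix $\eta$ so small that (9) has probability below $\varepsilon/3$ and the staircase plan has $E(Y^2)<v^*+\varepsilon$.

**PROOF: THE PLAN**

We will choose a small $\beta\in(0,1)$ and then a large $\rho\ge1$. Constants $C,C_0,C_1,C_2$ and $\nu$ do not depend on $\beta$ or $\rho$.

A *message* is a pair $(x,i)$ with value $x\in\beta\mathbb Z\cap[-2\rho,2\rho]$ and counter $i\in\{1,\dots,n\}$. Number the messages $k=2,\dots,N$ in nondecreasing order of their counters. Put $D_k=\rho\nu^k$ for $0\le k\le N$, where $\nu$ is large.

A treatment value has *level* $k\ge1$ if it is within $\beta$ of $D_k$. It has level $0$ if its absolute value is at most $C_0\rho$, where $C_0=3+|a|+|c|+\eta$. A value of level $1$ is called an *alarm*, and a value of level $k\ge2$ is identified with message $k$. We say that the values $X_{t-l}$, $l\in\Lambda$, are *read* at time $t$.

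Suppose that $|\xi|\le\rho$ and that every value read has a level. If the highest level is $0$, then (4) gives $|F_{t-1}|\le C_1\rho$, for a suitable $C_1\ge1$. If it is $k\ge1$, attained exactly on the set of lags $J$, then $F_{t-1}$ lies in

$$B_{k,J}=\{f:|f-D_k\gamma_J|\le C_1D_{k-1}\}.$$

By (C2), we can fix $\nu$ so large that the levels are disjoint and the following hold:

- balls with different $k$ are disjoint;
- no ball meets $\{|f|\le C_1\rho\}$;
- $B_{1,\Lambda}$ meets no other $B_{1,J}$.

Define a function $g$ as follows.

1. On $B_{1,\Lambda}$, let $g(f)=D_k$, where $k$ is the number of $(x,1)$ and $x$ is the grid value nearest to $\psi(f-\gamma D_1)$, the smaller one in case of a tie.
2. On $B_{k,J}$, where $k\ge2$ is the number of $(x,i)$, let $g(f)=x$ if $i=n$. If $i<n$, let $g(f)=D_{k'}$, where $k'$ is the number of $(x,i+1)$.
3. Elsewhere, let $g(f)=D_1$.

Let $B=\{|f|\le\rho\}$. Choose $H=C_2D_N$ so that $H|\gamma|$ exceeds $C_1\rho$ and the norm of every point of every $B_{k,J}$. Let $\chi(f)=1$ if $\gamma'f\ge0$ and $\chi(f)=-1$ otherwise. The map $P(f)=f+H\chi(f)\gamma$ is injective, and $|P(f)|\ge H|\gamma|$. With $\phi$ as in (8), the plan is

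$$\begin{aligned}
h(f)&=\phi(f) &&(f\in B),\\
h(P(f))&=\phi(f)+H\chi(f) &&(f\notin B),\\
h(f)&=f_1/\gamma_y-[f_1/\gamma_y-g(f)]_\beta &&(f\notin B\cup P(B^c)).
\end{aligned}\tag{10}$$

In the third case, $|h(f)-g(f)|\le\beta/2$.

**PROOF: THE VARIANCE**

In the third case of (10), the first component of $f-\gamma h(f)$ belongs to $\gamma_y\beta\mathbb Z$. These points are therefore equilibria only for a null set of $\xi$. In the second case, $P(f)-\gamma h(P(f))=f-\gamma\phi(f)$.

Hence the equilibrium is almost surely unique. It equals $F^*(\xi)$ if this point is in $B$, and $P(F^*(\xi))$ otherwise. Since $F^*(\xi)$ has a density, $h$ is almost surely affine with gradient $a$ near the equilibrium. The plan is thus locally stable.

Its response differs from that of the staircase plan by at most $|\gamma_y|H\,1\{|F^*(\xi)|>\rho\}$. For fixed $\beta$ we have $N=O(\rho)$, so $H\le e^{O(\rho)}$. On the other hand, $|F^*(\xi)|\le C(1+|\xi|)$, so this event has probability at most $e^{-\rho^2/C}$ for large $\rho$. The difference tends to zero in $L^2$, and $E(Y^2)<v^*+\varepsilon$ for large $\rho$.

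**PROOF: THE CONVERGENCE**

Consider the event on which

- inequality (9) fails;
- $c'\xi$ is at distance more than $\sqrt\beta$ from $\eta(\mathbb Z+\frac12)$;
- $|\xi|$, $|X_0|$, $|\psi(\xi)|$ and $|F^*(\xi)|$ are at most $\rho/2$.

For small $\beta$ and large $\rho$, its probability is at least $1-\varepsilon$. On this event, induction shows that every $X_t$ has a level and that the second case of (10) never occurs.

*A message is sent.* If $F_t$ stayed in $B$, it would give a bounded trajectory of the staircase plan, contrary to the failure of (9). The first exit produces an alarm. If no message were ever sent, an alarm at time $t$ would produce one at time $t+l$ for every $l\in\Lambda$. Eventually all values read would be alarms, and rule 1 would send a message. Let $t_0$ be the time of the first message.

*Every message is accurate.* Rule 1 applies only when all values read are alarms. Then $|F_{t-1}-\gamma D_1-\xi|\le C\beta$. For small $\beta$, no jump of $\psi$ lies this close to $\xi$, so the value sent satisfies $|x-\psi(\xi)|\le C\beta$. Rule 2 only copies such values.

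*Messages displace all other values.* A counter at time $t$ is at most $t-t_0+1$. Up to time $t_0+n-1$, reading a message therefore always produces a message. By the choice of $Q$, the $L$ values preceding $t_1=t_0+n$ are all messages.

*The messages expire.* Call $t\ge t_1$ a failure if no message is read at time $t$, and either $F_{t-1}\notin B$ or $[c'F_{t-1}]_\eta\ne[c'\xi]_\eta$. Put $d_t=X_t-\psi(\xi)$. From $t_1$ until a first failure, there are two possibilities. If a message is read, then either $X_t$ is a message whose counter exceeds all counters read, or $|d_t|\le C\beta$. If no message is read, then $X_t$ has level $0$ and

$$d_t=\sum_{l\in\Lambda}a'\gamma^{(l)}d_{t-l}. \tag{11}$$

The smallest counter among the last $L$ values increases at least once every $L$ steps. Hence no message is read after time $t_1+(n+1)L$. During this bounded number of steps, all values other than messages satisfy $|d_t|\le C\beta$. Afterwards only (11) applies, and $a\in K$ gives $|d_t|\le C\beta\lambda^{t-t_1}$ with $\lambda<1$.

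At a first failure we would therefore have $|F_{t-1}-F^*(\xi)|\le C\beta$. Since $c'F^*(\xi)=c'\xi$ and $|F^*(\xi)|\le\rho/2$, this is impossible for small $\beta$. Thus no failure occurs and $X_t\to\psi(\xi)$. By (C1), $S_t$ converges to its equilibrium as well. □

### 3.4 COMPARISON WITH LINEAR PLANS

We now keep $A_{ss}$ and $A_{sx}$ fixed, take $W$ empty, and vary $\Sigma$. Every positive definite $\Sigma$ occurs in a model of section 2. To see this, make the variances of $\epsilon_s$ small and supply the remaining covariance through $m$ independent covariates that are not available for control.

**THEOREM 3**

(i) If every $\gamma^{(l)}$ is a multiple of $\gamma$, then for every $\Sigma$ the infimum of $\operatorname{var}(Y)$ over stable linear plans is $v^*$.

(ii) Otherwise, for every $\varepsilon>0$ there is a $\Sigma$ for which every smoothly stable plan, and in particular every stable linear plan, has $\operatorname{var}(Y)>v^*/\varepsilon$.

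(iii) In case (ii), suppose that (C1) holds, and that either $|\Lambda|=2$ or the entries of $A_{ss}$ and $A_{sx}$ are rational. Then $\Sigma$ can be chosen so that a globally stable plan has variance at most $(1+\varepsilon)R^2v^*$, and less than $\varepsilon$ times the variance of every smoothly stable plan. For all disturbances and all initial states, this plan reaches equilibrium within $2n_s+2$ steps. □

**PROOF: LINEAR AND SMOOTH PLANS**

In case (i), $c'\gamma=0$ implies $p_{a+c}=p_a$. By (3), the linear plan in (7) is stable, which proves the claim.

Otherwise, subtract a multiple of $\gamma$ from a suitable $\gamma^{(l)}$ to obtain a vector $e\ne0$ with first component zero. By section 2.2, $\kappa=\sup_{a\in K}|a'e|$ is finite. Suppose that

$$\xi=(\gamma+\delta e)Z+\tilde\xi,$$

where $Z\sim N(0,1)$ is independent of $\tilde\xi$, $\delta>0$ and $\kappa\delta<1$.

Consider a smoothly stable plan, and condition on $\tilde\xi$ and $\epsilon_x^*$. Every $f$ is the equilibrium for some value of $\xi$, so the argument preceding (6) gives $a=\nabla\phi(f)\in K$ for every $f$. By the inverse function theorem, $Y$ is a continuously differentiable function of $Z$, and

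$$\frac{dY}{dZ}=\gamma_y+\gamma_y\frac{a'(\gamma+\delta e)}{1-a'\gamma}=\gamma_y\frac{1+\delta a'e}{1-a'\gamma}.$$

Its absolute value is at least $|\gamma_y|(1-\kappa\delta)/R$. Apply the mean value theorem to two independent copies of $Z$, and recall that a variance is half the mean squared difference of independent copies. This gives

$$\operatorname{var}(Y)\ge\frac{\gamma_y^2(1-\kappa\delta)^2}{R^2}. \tag{12}$$

Choose $c$ with $c'\gamma=0$ and $c'e=1$. Take $\tilde\xi=\gamma\theta+\omega$, where $\theta\sim N(0,\sigma^2)$ and $\omega$ is an independent standard normal vector on the subspace $\{x:x_1=c'x=0\}$. A basis of this subspace, together with $\gamma$ and $\gamma+\delta e$, is a basis of $\mathbb R^m$. Hence $\Sigma$ is positive definite, $\gamma'\Sigma^{-1}\gamma=\sigma^{-2}$, and $v^*=\gamma_y^2\sigma^2/R^2$. Taking $\sigma$ and $\delta$ small proves (ii).

**PROOF: THE GLOBALLY STABLE PLAN**

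Under the assumptions of (iii), there is a $d>0$ such that $c'\gamma^{(l)}\in d\mathbb Z$ for all $l$. If $|\Lambda|=2$, the two values are $1$ and $-1$. In the rational case, choose $c$ rational. With $\eta=\sqrt\delta$, define the *modular plan*

$$X=-\left[\frac{c'F-[c'F]_{d\eta}}{\delta}\right]_\eta . \tag{13}$$

It takes values in $\eta\mathbb Z$ and depends only on $c'F$ modulo $d\eta$. By (4), $c'F_{t-1}-c'\xi\in d\eta\mathbb Z$ for $t\ge n_s+2$. From that time $X_t$ is a constant determined by $\xi$, and $S_t$ is constant from time $2n_s+2$. The plan is almost surely constant near its equilibrium, and $0\in K$. It is therefore globally stable.

Since $c'\xi=\delta Z$, the equilibrium satisfies

$$Y=\gamma_y(\theta+Z+X),\qquad |Z+X|\le\frac{\sqrt\delta}2+2|Z|\,1\Big\{|Z|\ge\frac d{2\sqrt\delta}\Big\}.$$

As $\delta\to0$, the variance tends to $\gamma_y^2\sigma^2=R^2v^*$, whereas the bound (12) tends to $\gamma_y^2/R^2$. Choosing first $\sigma$ and then $\delta$ small proves (iii). □

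### 3.5 THE COST OF GLOBAL STABILITY

One might hope to obtain both the variance of Theorem 2 and the global convergence of Theorem 3 in every model. This is impossible, even up to a constant factor.

**THEOREM 4**

There are fixed $A_{ss}$ and $A_{sx}$, with $n_s=4$ and $m=2$, that satisfy (C1) and (C2) and have the following property. For every $\varepsilon>0$ there is a $\Sigma$ such that $v^*<\varepsilon$, while every globally stable plan has $\operatorname{var}(Y)\ge1/256$. □

**PROOF**

Omitting covariates and disturbances, take

$$U_1=X,\qquad U_2=U_1,\qquad Y=X+U_1,\qquad M=U_1+2U_2,$$

with $F=(Y,M)'$. Then $\gamma^{(2)}=(1,0)'$, $\gamma^{(3)}=(1,1)'$, $\gamma^{(4)}=(0,2)'$ and $\gamma=(2,3)'$. Put

$$u=\gamma^{(2)}-\gamma^{(3)}+\gamma^{(4)}=(0,1)',\qquad b=\gamma-u=(2,2)'.$$

Fix $\epsilon_x^*$, and write a globally stable plan as $\phi(f)$. We claim that $G(f)=f-u\phi(f)$ is injective. Suppose that $G(f)=G(\tilde f)$ with $f\ne\tilde f$. Then $x=\phi(f)$ and $\tilde x=\phi(\tilde f)$ differ. For $\xi=G(f)-\gamma^{(3)}(x+\tilde x)$, we have

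$$f=\xi+(\gamma^{(2)}+\gamma^{(4)})x+\gamma^{(3)}\tilde x,\qquad
\tilde f=\xi+(\gamma^{(2)}+\gamma^{(4)})\tilde x+\gamma^{(3)}x .$$

Thus (2) has a trajectory on which $X_t$ alternates between $x$ and $\tilde x$, a contradiction.

For $a\in K$,

$$p_a(z)=1-a_1z^2-(a_1+a_2)z^3-2a_2z^4=\prod_{i=1}^4(1-\lambda_iz),\qquad|\lambda_i|<1 .$$

Hence $|1-a'\gamma|=|p_a(1)|<16$ and $|a_2|<1/2$, so that $1-a'u>1/2$. Inequality (5) therefore holds with $R_u=32$.

Let $\xi=\gamma\theta+bZ$, with independent $\theta\sim N(0,\sigma^2)$ and $Z\sim N(0,1)$. Then $b'\Sigma^{-1}b=1$, and (5) gives $\operatorname{var}(Y)\ge4/32^2=1/256$. On the other hand, $\gamma'\Sigma^{-1}\gamma=\sigma^{-2}$ and $R\ge1$, so $v^*\le4\sigma^2$. □

## 4 EXAMPLE

First consider the study of student-faculty contact analyzed by Kuroki and Cai (2007). There $Y$ is the only descendant of $X$, no covariate is used for control, and $K=\{a:|a\gamma_y|<1\}$. Thus $R=2$, and $v^*$ is one quarter of the variance under an unconditional plan. This is the limit that they found for linear plans. By Theorem 1, under normality no locally stable plan improves on it, whether nonlinear or randomized.

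Next, let $0<\delta<1/2$ and consider

$$\begin{aligned}
X&=0.5Y+\epsilon_x, & U&=X+\epsilon_u,\\
Y&=U+Z+\epsilon_y, & M&=X+(1+\delta)Z+\epsilon_m .
\end{aligned}$$

The covariate $Z\sim N(0,1)$ is not available for control, $F=(Y,M)'$, and $\epsilon_u,\epsilon_y,\epsilon_m$ have standard deviation $\delta^2$.

At equilibrium, $(M-Y)/\delta$ measures $Z$ accurately, which suggests the plan $X=-(M-Y)/\delta$. However, a change in $X$ reaches $M$ one step earlier than $Y$, and this plan amplifies the resulting discrepancy.

To quantify the restriction, note that $p_a(z)=1-a_2z^2-a_1z^3$. Write it as $\prod_{i=1}^3(1-\lambda_iz)$, where the $\lambda_i$ sum to zero. For $a\in K$, one of them is a real number $-s$ with $|s|<1$, and the other two have sum $s$ and product $q$ with $|q|<1$. Hence

$$|a_2|=|s^2-q|<2,\qquad 0<p_a(1)=(1+s)(1-s+q)<\frac94 .$$

The last bound is approached at $s=1/2$ as $q\to1$. Thus $R=9/4$, and $\kappa\le2$ for $e=(0,1)'$. The suggested plan has $|a_2|>2$ and is unstable, although $a'\gamma=0$. By (12), every smoothly stable plan has

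$$\operatorname{var}(Y)\ge\frac{16}{81}(1-2\delta)^2 .$$

Now use (13) with $c'F=M-Y$ and $d=1$. This plan reaches equilibrium within eight steps from every state. Writing $\hat Z=c'\xi/\delta\sim N(0,1+3\delta^2)$, we obtain

$$Y=(1+\delta^{-1})(\epsilon_u+\epsilon_y)-\delta^{-1}\epsilon_m+[\hat Z]_{1/\sqrt\delta}+e_0,\qquad|e_0|\le\sqrt\delta/2 .$$

Its variance is $O(\delta)$, so the gain over linear plans is unbounded as $\delta\to0$. For $\delta=0.01$, the $L^2$ norms of the Gaussian part, the rounded term and $e_0$ are at most $0.0175$, $0.008$ and $0.05$. Table 1 shows the resulting comparison.

Table 1. The variance of $Y$ for $\delta=0.01$

| Plan | Variance |
|---|---|
| Unconditional plan | about $1$ |
| Every stable linear or smoothly stable plan | above $0.189$ |
| Modular plan (globally stable) | below $0.006$ |
| Infimum $v^*$ over locally stable plans | about $6.0\times10^{-5}$ |

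## 5 DISCUSSION

This paper determined the minimum variance of locally stable control plans in linear Gaussian models. A linear plan must use the same slope for two purposes: to adapt the treatment to differences between units, and to respond to small deviations from equilibrium. The stable condition restricts the second slope. A staircase separates the two, and Theorem 1 shows that no measurable plan can gain more.

The results have three limitations. First, the path coefficients are known, and stability refers to the simultaneous substitution (2) with disturbances fixed over time. Second, the plan in Theorem 2 uses very large treatment values, so it establishes attainability rather than a practical policy. The modular plan, in contrast, is bounded. Third, the infimum over globally stable plans is determined here exactly only in the proportional case of Theorem 3(i). It is within a factor $(1+\varepsilon)R^2$ of $v^*$ in the models of Theorem 3(iii), and Theorem 4 shows that it can be arbitrarily larger. Its general value remains open.
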